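\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\m}{\boldsymbol{m}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\hg}{\widehat{\nabla g}}

\begin{document}

\title[Minimizing a regression function: a short proof]{A short proof of the optimal rates for minimizing a multivariate regression function with few active variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adam, Giulini and L\'evy-Leduc estimate the minimum of a regression function and its location by selecting the active variables and then running a projected gradient descent with local polynomial gradients. We give a short, self-contained proof of their risk bounds for the same estimators. Strong convexity tolerates a gradient error that grows with the distance to the minimizer. Thus no sup-norm risk bound is needed, only a weighted bound, which follows from pointwise moments by the Sobolev embedding. The argument requires fewer iterations and no Gaussian assumption, and with a slightly smaller bandwidth it removes the logarithmic-type factor from both rates. We also state three conditions on which the original argument relies, and show by examples why they are needed.
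\end{abstract}

\keywords{nonparametric regression, variable selection, projected gradient descent, Sobolev embedding}

\maketitle

\section{Introduction}

Suppose that the data $(x_i,y_i)$ come from the regression model
\begin{equation}\label{eq:model}
y_i=f(x_i)+\xi_i,\qquad i\in\{1,\dots,n\},
\end{equation}
in which the $x_i$ are i.i.d.\ in $\R^d$ with density $p$, the $\xi_i$ are centered errors, and neither $f$ nor $p$ is known. The quantities of interest are the minimum of $f$ over a compact convex set $\Theta$ and a point where it is reached.

When the design points can be chosen, the problem goes back to \citet{KW}. For the passive design \eqref{eq:model} and a strongly convex, $\beta$-H\"older function with $\beta\ge2$, \citet{Tsy90} showed that the minimax quadratic risk for the minimizer has order
\[
n^{-2(\beta-1)/(2\beta+d)},
\]
using an estimator that depends on $p$. \citet{AGT} dispensed with the knowledge of $p$, at the cost of a logarithm, by plugging regularized local polynomial estimators into a projected gradient descent. For the minimum value they obtained the order $n^{-\beta/(2\beta+d)}$, up to a logarithm when $\beta=2$.

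Better rates are possible if $f$ depends only on the coordinates in an unknown set $J\subset\{1,\dots,d\}$ of size $r$, $1\le r<d$. In that case
\[
f(x)=g(Wx),
\]
where the $r\times d$ matrix $W$ extracts these \emph{active} coordinates. \citet{BL} recover $J$ with a local linear Lasso. By combining the two methods, \citet{AGL} obtained the above rates with $r$ in place of $d$ and $n/\mathcal W(n)$ in place of $n$, where $\mathcal W$ is the Lambert function.

Their proof follows \citet{AGT} and rests on the sup-norm risk of the local polynomial estimator. This takes an appendix of thirteen lemmas, several of them imported, involving covering nets, tail integrals and separate bias and variance bounds for an estimator that contains a random inverse matrix. The recent analysis of \citet{PTPK}, which does not assume convexity, also goes through the sup-norm risk.

We avoid this risk altogether. At distance $t$ from the minimizer, the true gradient has a component of size at least $t$ along the direction of the error. We can therefore let the stochastic terms grow by a factor $(1+t/h_n)^{1/4}$, where $h_n$ is the bandwidth. A high power of the reciprocal of this factor is integrable, so the Sobolev embedding bounds the weighted supremum by a moment at a single point. This produces one random variable $Z$ with bounded eighth moment, and the rest of the analysis of the descent is deterministic. We prove the selection bound directly as well. The only outside results used are the inequalities of Morrey, Rosenthal and Bernstein.

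The ingredients have well-known ancestors. Absorbing a growing stochastic error into curvature is standard in M-estimation \citep[Lemma 4.1]{KP}, and so is bounding a random field by a Sobolev inequality \citep[see, e.g.,][]{Yos}. The recursion for the iterates is of the type studied by \citet{Chung}, and our treatment of the Lasso adapts the sup-norm argument of \citet{Lou}. The bound on the regularized inverse is a pathwise form of an argument of \citet{AGT} and \citet{AGL}.

Our statements contain three conditions that \citet{AGL} do not list among their assumptions. All three concern steps that their proof takes for granted.
\begin{itemize}
\item The density of $Wx_1$ is bounded near $W\Theta$. Their Lemma 5.3 asserts this, but it does not follow from a bound on $p$, and their Theorem 3.1 is false without it.
\item The Lasso penalty dominates the error of the linear approximation of $f$. This is automatic if $\beta=2$ or if the selection bandwidth is small. Otherwise their selection bound can fail.
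\item For the minimum value only, $y_1$ is integrable. Otherwise the risk is infinite.
\end{itemize}
The first and third conditions hold whenever the design has bounded support.

The estimators and assumptions are recalled in Section \ref{sec:method} and the theorems are stated in Section \ref{sec:results}. Section \ref{sec:proofs} derives them from the three lemmas of Section \ref{sec:lemmas}. The Appendix, which the proofs do not use, contains the counterexamples.

\section{Description of the method}\label{sec:method}

The procedure is that of \citet{AGL}, except that we allow any number $\tau\in[1,n]$ where they have $\mathcal W(n)$. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $B_\infty(x,h)$ for the closed cube of center $x$ and half-side $h$, and $|\Theta|$ for the diameter of $\Theta$. We also set $\Theta'=\{x+y;\ x\in\Theta,\ \|y\|\le1\}$.

\subsection{Estimation of the active subspace}

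Fix $x_0\in\R^d$ and, as in \citet{BL}, a bandwidth $h\in(0,1]$. Put $Q_h=B_\infty(x_0,h)$, $u_i=(x_i-x_0)/h$, $V(u)=(1,u^\top)^\top$ and $K^u=2^{-d}\ind_{[-1,1]^d}$. Let $\hat b=(\hat b_0,\dots,\hat b_d)$ minimize
\begin{equation}\label{eq:lasso}
b\longmapsto\frac1{nh^d}\sum_{i=1}^nK^u(u_i)\bigl(y_i-b^\top V(u_i)\bigr)^2+2\lambda\|b\|_1,
\end{equation}
ties being broken by a measurable rule that depends only on this function. Set
\[
\hat J=\{j\in\{1,\dots,d\};\ \hat b_j\ne0\},\qquad \hat r=\#\hat J,
\]
and let $\hat W$ extract the coordinates in $\hat J$. With the constants of the assumptions below, the tuning of \citet[Lemma 5.1]{AGL} is
\begin{equation}\label{eq:tuning}
h<\min\Bigl(\frac{p_m}{672(d+1)\tilde L},\,\eta\Bigr),\qquad \lambda=8\sqrt{63}\,p_MLh.
\end{equation}
Let $R(x)=f(x)-f(x_0)-\nabla f(x_0)^\top(x-x_0)$. We call $(h,\lambda)$ \emph{admissible} if \eqref{eq:tuning} holds and
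\begin{equation}\label{eq:adm}
\sup_{Q_h}p\,\cdot\,\sup_{Q_h}|R|\le\lambda/4 .
\end{equation}

\subsection{Minimization}

Let $z_i=Wx_i$ and
\[
h_n=(\tau/n)^{1/(2\beta+r)},\qquad \lambda_n=h_n^\beta,\qquad \eps=h_n^{\beta-1}.
\]
As $\beta\ge2$ and $1\le\tau\le n$, these numbers satisfy
\begin{equation}\label{eq:orders}
nh_n^r\lambda_n^2=\tau\ge1,\qquad \eps\le h_n\le1,\qquad 1/n\le\eps^2\le\lambda_n\le1 .
\end{equation}
Let $\ell$ be the largest integer smaller than $\beta$, as in \citet{AGT}. (The proofs are unchanged if $\ell$ is the usual integer part.) Let $U(u)=(u^{\m}/\m!)_{|\m|\le\ell}$ for $u\in\R^r$, and let $K$ be a kernel. For $z\in W\Theta$ define
\[
B_n(z)=\frac1{nh_n^r}\sum_{i=1}^n(KUU^\top)\Bigl(\frac{z_i-z}{h_n}\Bigr),\qquad
D_n(z)=\frac1{nh_n^r}\sum_{i=1}^ny_i\,(KU)\Bigl(\frac{z_i-z}{h_n}\Bigr).
\]
The vector $\theta(z)=(h_n^{|\m|}D^{\m}g(z))_{|\m|\le\ell}$ is estimated by
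\[
\hat\theta(z)=(B_n(z)+\lambda_nI)^{-1}D_n(z).
\]
We denote by $\hat g(z)$ its coordinate of index $\m=0$, and by $h_n\hg(z)$ the vector of its coordinates with $|\m|=1$. Starting from any $z^{(1)}\in W\Theta$, the descent is
\[
z^{(k+1)}=\operatorname{Proj}_{W\Theta}\bigl(z^{(k)}-k^{-1}\hg(z^{(k)})\bigr).
\]

The actual estimators use $(\hat W,\hat r)$ in place of $(W,r)$ throughout this construction, with $U=K=1$ if $\hat r=0$. Call $\hat g_{\hat W}$ the resulting function and $\hat z$ the $N$th iterate. Then $\hat x$ is any measurably chosen point of $\Theta$ with $\hat W\hat x=\hat z$, and $\widehat{f^*}=\hat g_{\hat W}(\hat z)$.

Assumptions (A1)--(A6) below are those of \citet{AGL}, without their lower bound on $|f(x_0)|$. Assumption (A7) is the bound asserted in their Lemma 5.3, with an arbitrary constant.

\begin{itemize}
\item[\bf(A1)] \textbf{Kernel.} In each dimension, $K$ is nonnegative and Lipschitz, vanishes outside the unit ball and has integral one.

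\item[\bf(A2)] \textbf{Minimizer.} The minimum of $g$ on $W\Theta$ is reached at a point $z^*=Wx^*$, $x^*\in\Theta$, where $\nabla g$ vanishes.

\item[\bf(A3)] \textbf{Regularity.} For some $\beta\ge2$ and $L>0$, $f$ is $\ell$ times differentiable and
\[
\Bigl|f(x)-\sum_{|\m|\le\ell}\frac{D^{\m}f(x')}{\m!}(x-x')^{\m}\Bigr|\le L\|x-x'\|^\beta\qquad(x,x'\in\R^d).
\]
Moreover, $f$ is bounded on $\Theta'$, $\nabla^2f$ is bounded on $\Theta$, and $g$ is $\alpha$-strongly convex on $W\Theta$ with $\alpha>1$.

\item[\bf(A4)] \textbf{Noise.} The $\xi_i$ are centered and independent of each other and of the design, and $\sup_i\E e^{|\xi_i|/\sigma}<\infty$ for some $\sigma>0$.

\item[\bf(A5)] \textbf{Density.} There are $\eta,p_m,\tilde L>0$ and $p_M\ge1$ such that $p\le p_M$ everywhere, $p\ge p_m$ on $B_\infty(x,\eta)$ for each $x\in\Theta'\cup\{x_0\}$, and $|p(x)-p(x_0)|\le\tilde L\|x-x_0\|_\infty$ on $Q_1$.

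\item[\bf(A6)] \textbf{Distinguishability.} $|\partial_jf(x_0)|\ge1512(p_M/p_m)L\sqrt r$ for all $j\in J$.

\item[\bf(A7)] \textbf{Marginal density.} The density $\tilde p$ of $z_1$ is bounded on $W\Theta'$.
\end{itemize}

The letters $A,B,B',c_0,c_1$ denote positive constants that do not depend on $n$, $N$, $\tau$ or $h$. The value of $A$ may change at each occurrence.

\section{Theoretical results}\label{sec:results}

In this section $c_1$ is the constant of Lemma \ref{lem:selection}.

\begin{theorem}[\textbf{Estimation of a minimizer}]\label{thm:minimizer}
Let (A1)--(A7) hold and let $N\ge\eps^{-2}$. For any $(h,\lambda)$,
\begin{equation}\label{eq:oracle}
\E\|W(x^*-\hat x)\|^2\le A\eps^2+|\Theta|^2\,\PP(\hat J\ne J).
\end{equation}
If $(h,\lambda)$ is admissible and $c_1nh^{d+2}\ge\log n$, then
\[
\E\|W(x^*-\hat x)\|^2\le B\Bigl(\frac\tau n\Bigr)^{\frac{2(\beta-1)}{2\beta+r}}.
\]
\end{theorem}

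The main step is the following bound for the descent with known $W$.

\begin{theorem}\label{thm:descent}
Under (A1)--(A5) and (A7), for every $N\ge1$,
\[
\E\|z^{(N)}-z^*\|^2\le A\Bigl(\eps^2+\frac1N\Bigr).
\]
\end{theorem}

\begin{remark}
Condition \eqref{eq:adm} holds for all small $h$, because its left-hand side is $O(h^2)$ while $\lambda$ is proportional to $h$. For $\beta=2$ and $\ell=1$ it follows from \eqref{eq:tuning}. Indeed, integrating $p\ge p(x_0)-\tilde L$ over $Q_1$ gives $p(x_0)\le2^{-d}+\tilde L$. The left-hand side of \eqref{eq:adm} is then at most $(2^{-d}+2\tilde L)Ldh^2\le(1/2+p_m/336)Lh\le\lambda/4$.
\end{remark}

\begin{theorem}[\textbf{Estimation of the minimum}]\label{thm:minimum}
Let (A1)--(A7) hold and let $\E|y_1|<\infty$. If $N\ge\eps^{-2}$, $(h,\lambda)$ is admissible and $c_1nh^{d+2}\ge\log n$, then
\[
\E\bigl|f(x^*)-\widehat{f^*}\bigr|\le B'\Bigl(\frac\tau n\Bigr)^{\frac\beta{2\beta+r}}.
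\]
\end{theorem}

\begin{remark}
Theorems 3.1--3.3 of \citet{AGL} correspond to $\tau=\mathcal W(n)$, the solution of $\tau e^\tau=n$, which lies in $[1,n]$ for $n\ge3$. Put $c=c_1h^{d+2}$. Their condition on $n$ says that either $c\ge1/e$ or $n$ is at least the larger root $-\mathcal W_{-1}(-c)/c$ of $ct=\log t$. In both cases $cn\ge\log n$. Their condition on $N$, which is of order $\eps^{-4}$, implies $N>\lceil\eps^{-2}\rceil$. This gives their Theorems 3.1 and 3.3. In fact, \eqref{eq:oracle} gives their Theorem 3.1 for every $h$ and $c_1$ satisfying their selection bound (11), whether or not the tuning is admissible.

Their Theorem 3.2 follows from ours. For $N>\lceil\eps^{-2}\rceil$, their bound is a convex combination of $|\Theta|^2$ and $A\eps^2$, each of which dominates the risk. For $2\le N\le\lceil\eps^{-2}\rceil$, our bound is at most $A/(N-1)$, which is theirs without the logarithm.
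\end{remark}

With $\tau=1$, the two risks have exactly the order of the lower bounds of \citet[Theorem 9]{AGT} in dimension $r$, for every $\beta\ge2$. Each iteration uses the whole sample, so this does not settle the question about online algorithms raised in that paper.

\section{Proofs}\label{sec:proofs}

For $z\in W\Theta$, write $\bar B(z)=\E B_n(z)$ and $\bar D(z)=\E D_n(z)$, and set
\[
\Delta(z)=\|B_n(z)-\bar B(z)\|+\|D_n(z)-\bar D(z)\|,\qquad \rho(z)=1+\frac{\|z-z^*\|}{h_n}.
\]
Our bounds on the descent depend on the sample only through
\[
Z=1+\sup_{z\in W\Theta}\frac{\Delta(z)}{\lambda_n\,\rho(z)^{1/4}} .
\]
Lemmas \ref{lem:weighted} and \ref{lem:error} show that
\begin{equation}\label{eq:key}
\E Z^8\le A\qquad\text{and}\qquad\|\hat\theta(z)-\theta(z)\|\le A\lambda_nZ^2\rho(z)^{1/2}\quad\text{for all }z\in W\Theta .
\end{equation}

\subsection{Proof of Theorem \ref{thm:descent}}

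Let $z\in W\Theta$ and $t=\|z-z^*\|$. Since $\lambda_n/h_n=\eps\le h_n$, \eqref{eq:key} and the inequality $ab\le a^2/8+2b^2$ give
\[
\|\hg(z)-\nabla g(z)\|\le AZ^2\sqrt{\eps(\eps+t)}\le\frac t8+AZ^4\eps .
\]
Strong convexity and $\nabla g(z^*)=0$ give $(z-z^*)^\top\nabla g(z)\ge\alpha t^2\ge t^2$. Also, $t$ and $\nabla g$ are bounded on $W\Theta$. Hence
\[
(z-z^*)^\top\hg(z)\ge\tfrac78t^2-AZ^4\eps t\ge\tfrac34t^2-AZ^8\eps^2,\qquad\|\hg(z)\|^2\le AZ^8 .
\]
Put $t_k=\|z^{(k)}-z^*\|$. Projecting onto $W\Theta$ does not increase the distance to $z^*$. Expanding the square, we thus find a constant multiple $G$ of $Z^8$, with $G\ge|\Theta|^2$, such that
\[
t_{k+1}^2\le\Bigl(1-\frac3{2k}\Bigr)t_k^2+G\Bigl(\frac{\eps^2}k+\frac1{k^2}\Bigr)\qquad(k\ge1).
\]
We claim that
\begin{equation}\label{eq:path}
t_k^2\le G\Bigl(\eps^2+\frac2k\Bigr)\qquad(k\ge1).
\end{equation}
This is clear for $k=1$. It holds for $k=2$ because the coefficient of $t_1^2$ is negative. If it holds for some $k\ge2$, then
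\[
t_{k+1}^2\le G\Bigl(\eps^2+\frac2k-\frac2{k^2}\Bigr)\le G\Bigl(\eps^2+\frac2{k+1}\Bigr).
\]
Taking expectations in \eqref{eq:path} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:minimizer}}

If $\hat J=J$, then $W\hat x=z^{(N)}$. In all cases $\|W(x^*-\hat x)\|\le|\Theta|$. So \eqref{eq:oracle} follows from Theorem \ref{thm:descent}. Under the additional hypotheses, Lemma \ref{lem:selection} and \eqref{eq:orders} give $\PP(\hat J\ne J)\le c_0n^{-4}\le c_0\eps^2$. \qed

\subsection{Proof of Theorem \ref{thm:minimum}}

By \eqref{eq:path}, $t_N\le AZ^4\eps$, so $\rho(z^{(N)})\le AZ^4$. The Hessian bound and $\nabla g(z^*)=0$ give $|g(z^{(N)})-g(z^*)|\le At_N^2$. On the event $\{\hat J=J\}$, \eqref{eq:key} and \eqref{eq:orders} therefore yield
\[
|\widehat{f^*}-f(x^*)|\le|\hat g(z^{(N)})-g(z^{(N)})|+At_N^2\le AZ^8\lambda_n,
\]
and the right-hand side has expectation at most $A\lambda_n$.

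It remains to treat the event $F=\{\hat J\ne J\}$. In every dimension we have $\|(B_n+\lambda_nI)^{-1}\|\le1/\lambda_n$ and $nh_n^r\lambda_n\ge1$. Hence, whatever $\hat J$ is,
\[
|\widehat{f^*}-f(x^*)|\le A\sum_{i=1}^n(1+|y_i|).
\]
As $f$ is bounded on $Q_1$, the Cauchy--Schwarz inequality gives $\E[(1+|y_i|)\ind_{\{x_i\in Q_1\}}\ind_F]\le A\PP(F)^{1/2}$. Given $x_i\notin Q_1$ (if this has positive probability), the criterion \eqref{eq:lasso} involves only the other observations, so $F$ is independent of $y_i$. Thus
\[
\E\bigl[(1+|y_i|)\ind_{\{x_i\notin Q_1\}}\ind_F\bigr]\le\E\bigl[1+|y_i|\bigm|x_i\notin Q_1\bigr]\,\PP(F)\le A\PP(F).
\]
Since $\PP(F)\le c_0n^{-4}$, the event $F$ contributes at most $An\PP(F)^{1/2}\le A/n\le A\lambda_n$ to the risk. \qed

\section{Technical lemmas}\label{sec:lemmas}

We use three textbook inequalities. In the first two, $X_1,\dots,X_n$ are independent real random variables and $S=\sum_i(X_i-\E X_i)$.

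\begin{itemize}
\item \emph{Bernstein} \citep[Corollary 2.11]{BLM}. If $\E|X_i|^k\le k!\,H^{k-1}/2$ for all $i$ and all integers $k\ge2$, then $\PP(|S|>nt)\le2\exp\bigl(-nt^2/(2H(1+t))\bigr)$ for $t>0$.

\item \emph{Rosenthal} \citep{Ros}. For $q\ge2$, $\E|S|^q\le C_q\bigl[(\sum_i\E X_i^2)^{q/2}+\sum_i\E|X_i|^q\bigr]$.

\item \emph{Morrey} \citep[Theorem 9.12]{Bre}. If $q>r$, every continuous $\Phi$ in the Sobolev space $W^{1,q}(\R^r)$ satisfies $\sup|\Phi|^q\le C_{q,r}\int(|\Phi|^q+\sum_j|\partial_j\Phi|^q)$.
\end{itemize}

\begin{lemma}\label{lem:selection}
Under (A3)--(A6), there are $c_0,c_1>0$ such that, for every admissible $(h,\lambda)$,
\[
\PP(\hat J\ne J)\le c_0\exp(-4c_1nh^{d+2}).
\]
\end{lemma}

\begin{proof}
Let $\delta=\hat b-(f(x_0),h\nabla f(x_0))$, $\Gamma=p(x_0)\operatorname{diag}(1,\frac13,\dots,\frac13)$ and
\[
\Psi=\frac1{nh^d}\sum_{i=1}^n(K^uVV^\top)(u_i),\qquad w=\frac1{nh^d}\sum_{i=1}^n(R(x_i)+\xi_i)\,(K^uV)(u_i).
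\]
The optimality condition for \eqref{eq:lasso} reads
\begin{equation}\label{eq:kkt}
\Gamma\delta+\lambda s=w-(\Psi-\Gamma)\delta,
\end{equation}
where $\|s\|_\infty\le1$ and $s_j=\operatorname{sign}\hat b_j$ whenever $\hat b_j\ne0$.

Since $\Gamma=p(x_0)\int K^uVV^\top$, the entries of $\E\Psi-\Gamma$ are bounded by $\tilde Lh\le p_m/(672(d+1))$ in absolute value. By \eqref{eq:adm}, $\|\E w\|_\infty\le\lambda/4$ and $|R|\le A$ on $Q_h$. Each entry of $\Psi$ or $w$ is an average of independent variables with $|X_i|\le h^{-d}K^u(u_i)(A+|\xi_i|)$. By (A4) and (A5), these satisfy Bernstein's condition with $H=Ah^{-d}$. Apply his inequality to each entry, with $t$ a small constant multiple of $h$. Outside an event of probability at most $c_0\exp(-4c_1nh^{d+2})$, we obtain
\[
\|w\|_\infty\le\frac\lambda2,\qquad\max_{j,k}|\Psi_{jk}-\Gamma_{jk}|\le\frac{p_m}{20(d+1)} .
\]

Under these bounds, \eqref{eq:kkt} gives $\frac{p_m}3\|\delta\|_\infty\le\frac32\lambda+\frac{p_m}{20}\|\delta\|_\infty$, whence
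\[
\|\delta\|_\infty\le6\lambda/p_m<384(p_M/p_m)Lh .
\]
By (A6), $\hat b_j\ne0$ for every $j\in J$. Moreover, the right-hand side of \eqref{eq:kkt} has sup-norm at most $\lambda/2+6\lambda/20<\lambda$. If some $j\in\{1,\dots,d\}\setminus J$ had $\hat b_j\ne0$, then $\delta_j=\hat b_j$ would have sign $s_j$, and the $j$th coordinate of the left-hand side would exceed $\lambda$ in absolute value. Hence $\hat J=J$.
\end{proof}

\begin{lemma}\label{lem:weighted}
Assume (A1)--(A5) and (A7), and let $q=8r$. Then
\[
\E\sup_{z\in W\Theta}\bigl(\rho(z)^{-1/4}\Delta(z)\bigr)^q\le A(nh_n^r)^{-q/2}.
\]
In particular, $\E Z^8\le A$ by \eqref{eq:orders}.
\end{lemma}

\begin{proof}
Put $v_i=(z_i-z^*)/h_n$, and let $Y_i$ stand for either $\ind_{W\Theta'}(z_i)$ or $y_i\ind_{W\Theta'}(z_i)$. For a bounded Borel function $\psi$ vanishing outside the unit ball, define
\[
X_\psi(v)=\frac1{nh_n^r}\sum_{i=1}^n\bigl(Y_i\psi(v_i-v)-\E[Y_i\psi(v_i-v)]\bigr),\qquad v\in\R^r .
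\]
The functions $\tilde p$ and $g$ are bounded on $W\Theta'$, and $\psi(v_i-v)=0$ unless $z_i$ lies in a given ball of radius $h_n$. So $\E|Y_i\psi(v_i-v)|^k\le Ah_n^r$ for $k\in\{2,q\}$. Since $nh_n^r\ge1$, Rosenthal's inequality yields
\begin{equation}\label{eq:pointwise}
\E|X_\psi(v)|^q\le A(nh_n^r)^{-q/2}\qquad\text{for all }v\in\R^r .
\end{equation}

If $z=z^*+h_nv\in W\Theta$, only points $z_i\in W\Theta'$ contribute to $B_n(z)$ and $D_n(z)$, because $h_n\le1$. Each entry of $B_n(z)-\bar B(z)$ or $D_n(z)-\bar D(z)$ is therefore of the form $X_\phi(v)$, where $\phi$ is an entry of $KUU^\top$ or $KU$. Such a $\phi$ is Lipschitz and vanishes outside the unit ball. Hence $X_\phi$ is bounded and Lipschitz, and by Fubini's theorem its weak derivatives are $-X_{\partial_j\phi}$.

The weight $\omega(v)=(1+\|v\|)^{-1/4}$ equals $\rho(z)^{-1/4}$ at such a point. It satisfies $|\partial_j\omega|\le\omega$, and $\omega^q=(1+\|v\|)^{-2r}$ is integrable on $\R^r$. Morrey's inequality for $\omega X_\phi$, followed by \eqref{eq:pointwise} for $\phi$ and the $\partial_j\phi$, gives
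\[
\E\sup_{\R^r}|\omega X_\phi|^q\le A\int_{\R^r}\omega(v)^q\Bigl(\E|X_\phi(v)|^q+\sum_{j=1}^r\E|X_{\partial_j\phi}(v)|^q\Bigr)dv\le A(nh_n^r)^{-q/2}.
\]
Summing over the finitely many entries ends the proof.
\end{proof}

\begin{lemma}\label{lem:error}
Under (A1)--(A5) and (A7), for every sample and every $z\in W\Theta$,
\[
\|\hat\theta(z)-\theta(z)\|\le A\lambda_nZ^2\rho(z)^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $z$, drop it from the notation, and put $\zeta=Z\rho^{1/4}$. Then $\zeta\ge1$ and $\Delta\le\lambda_n\zeta$. A change of variables gives
\[
\bar B=\int(KUU^\top)(u)\,\tilde p(z+h_nu)\,du,\qquad \bar D=\int(KU)(u)\,(g\tilde p)(z+h_nu)\,du .
\]
The function $g=f(W^\top\,\cdot\,)$ is the restriction of $f$ to a coordinate subspace, so it satisfies the Taylor bound of (A3). Thus $|g(z+h_nu)-U(u)^\top\theta|\le L\lambda_n$ for $\|u\|\le1$, and $\|\bar D-\bar B\theta\|\le A\lambda_n$. The same bound shows that the Taylor polynomial of $g$ at $z$ is bounded by $L+\sup_{\Theta'}|f|$ on the unit ball around $z$. Its coefficients are therefore bounded, and $\|\theta\|\le A$. Consequently the vector
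\begin{equation}\label{eq:identity}
(B_n+\lambda_nI)(\hat\theta-\theta)=(D_n-\bar D)-(B_n-\bar B)\theta+(\bar D-\bar B\theta)-\lambda_n\theta
\end{equation}
has norm at most $A\lambda_n\zeta$.

Integrating out the inactive variables in (A5) gives $\tilde p\ge p_m(2\eta)^{d-r}$ on $W\Theta'$. The matrix $\int KUU^\top$ is positive definite, since $K>0$ on an open set. So the eigenvalues of $\bar B$ are at least some constant $\mu>0$. The smallest eigenvalue $\kappa$ of $B_n+\lambda_nI$ satisfies both $\kappa\ge\lambda_n$ and $\kappa\ge\mu-\Delta$. Hence
\[
\mu\le\kappa+\lambda_n\zeta\le2\kappa\zeta,
\]
and \eqref{eq:identity} gives $\|\hat\theta-\theta\|\le A\lambda_n\zeta/\kappa\le A\lambda_n\zeta^2$.
\end{proof}

\section{Appendix}

We justify here the three conditions mentioned in the introduction. In all the examples the noise is standard Gaussian and $\tau=\mathcal W(n)$.

\subsection{Theorem \ref{thm:minimizer} fails without (A7)}

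Take $d=3$, $r=2$, $\beta=3$, $\ell=2$, $L=1$,
\[
g(t,s)=t^2+s^2-s^3,\qquad\Theta=[0,1]\times\{0\}^2,
\]
and $K>0$ on the open unit ball. Then $z^*=0$ and $\eps^2=h_n^4$. Let $x_0=(a,a,0)$ with $a$ large. Let $p=10^{-3}$ on $B_\infty(0,3)\cup B_\infty(x_0,3)$, and spread the remaining mass on a unit cube far away in every coordinate. Assumptions (A1)--(A6) hold, $|f(x_0)|$ is large, and $\tilde p$ equals a constant $c$ near $0$. We fix an admissible $(h,\lambda)$.

Any function $\chi\ge0$ supported near $0$, with integral at most $1/4$, can be added to $\tilde p$ without affecting (A1)--(A6). It suffices to add to $p$ the indicator of $\{4<x^{(3)}<4+\chi(Wx)\}$ and to remove the same mass from the distant cube.

Fix $k\ge1$. On the arc $\{(s^3/(4k),s);\ 1/4\le s\le1/2\}$ we have $-u_2^3=-4ku_1$, and no nonzero quadratic polynomial vanishes on this arc. Consider the least-squares fit of $-u_2^3$ by a quadratic polynomial under the weight $K\cdot(c+\chi_k)$. By continuity of the normal equations, its $u_1$-coefficient $\vartheta$ is less than $-3k$ if $\chi_k$ is a large multiple of the indicator of a thin neighborhood of the arc.

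Suppose that $\tilde p=c+\chi_k(\cdot/h_n)$ on the ball of radius $2h_n$ and that $\tilde p$ is bounded uniformly in $n$. Let $n\to\infty$ and use \eqref{eq:identity} at $z=(t,0)$, $0\le t\le kh_n^2$. Uniformly in $t$, the first two terms are $o_{\PP}(\lambda_n)$ by Lemma \ref{lem:weighted}, since $\tau\to\infty$. The last term is $o(\lambda_n)$, since $\theta(z)\to0$. As $z/h_n\to0$, the matrix $B_n+\lambda_nI$ and the vector $(\bar D-\bar B\theta)/\lambda_n$ converge in probability to those of the above normal equations. The first coordinate of $\hg(t,0)$ is thus
\[
2t+h_n^2(\vartheta+o_{\PP}(1)).
\]
With probability tending to one, it is negative on $[0,kh_n^2]$ and, by Lemma \ref{lem:selection}, $\hat J=J$. On this event $\liminf_N\|z^{(N)}\|\ge kh_n^2$, because $\hg$ is continuous and the steps tend to zero and have infinite sum.

Now add the bumps $\chi_k(\cdot/h_{n_k})$, $k\ge1$, one after the other. Put $n_0=1$ and choose $n_k>n_{k-1}$ so large that the earlier bumps miss the ball of radius $2h_{n_k}$, the above event has probability at least $3/4$ for $n=n_k$, and the new bump has mass at most $2^{-k}/(4n_{k-1})$. The later bumps change the law of a sample of size $n_k$ by at most $1/4$ in total variation. For the final density and $n=n_k$, Fatou's lemma gives
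\[
\liminf_{N\to\infty}\E\|W(x^*-\hat x)\|^2\ge k^2\eps^2/2 .
\]
Since $k$ is arbitrary, no constant $B$ exists.

\subsection{Lemma \ref{lem:selection} fails without \eqref{eq:adm}}

Take $d=2$, $f(x)=(x^{(1)})^2$, $\Theta=[-1,1]^2$, $x_0=(1,0)$ and $h=1/2$. For $\beta>2$, (A3) holds with every $L>0$. Let $p$ equal a constant $c$ on a large square, except on $Q_1$, where
\[
p(x_0+hu)=c\bigl(1+\gamma u_2(3u_1^2-1)\bigr).
\]
For small $\gamma>0$, $h$ satisfies \eqref{eq:tuning}. Direct integration gives $\E\Psi=\Gamma$ and $\E w_2=4c\gamma h^2/45$. If $L$ is small, then (A6) holds and $\lambda<\E w_2$. By \eqref{eq:kkt} and the law of large numbers, the inactive variable is then selected with probability tending to one.

\subsection{Theorem \ref{thm:minimum} fails without integrability}

Assumptions (A1)--(A7) allow $\E|y_1|=\infty$, for instance when $f$ is quadratic and the design has independent Cauchy coordinates. In that case, with positive probability no $x_i$ falls in $Q_1$. On this event $\hat J=\emptyset$ and $\widehat{f^*}$ is a fixed positive multiple of $\sum_iy_i$. Conditionally on the event, the $y_i$ are independent and not integrable, so $\E|\widehat{f^*}|=\infty$.

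\end{document}
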